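\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Beyond Poisson tails: optimal exponential rates\\ for Sz\'asz-Mirakyan type operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Sz\'asz-Mirakyan operator $S_n$ approximates a bounded, locally affine function $f$ at an exponential rate governed by Poisson tails. We show that the Poisson basis allows faster rates, and we find the best ones among convergent approximations with subexponential coefficients. Given $\delta>0$ and $0<c<\pi^2\delta^2/2$, an exponentially small linear perturbation of the coefficients of $S_n$ has error $O(e^{-cn})$ at every $x$ such that $f$ is affine on $\{t:|\sqrt t-\sqrt x|<\delta\}$. The constant $\pi^2/2$ is sharp. With non-negative coefficients it drops to $1$, and it cannot exceed $2$ even far from the origin. We also compute the optimal exponent on a prescribed compact subinterval of a maximal interval of affinity $(a,b)$, $a>0$. It is always larger than the Kullback-Leibler exponent.
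\end{abstract}

\section{Introduction and main results}
\label{sec1}

In what follows, $n$ runs over the positive integers, $k$ runs over the non-negative integers, and $N_\lambda$ stands for a Poisson random variable with mean $\lambda\ge0$. The letter $\ell$ is reserved for affine functions, $y_+=\max(y,0)$, and $\|\cdot\|_J$ is the supremum norm on $J$, with no subscript if $J=[0,\infty)$. For a real sequence $g=(g_k)$, put
\[
M_ng(x)=\mathbb{E}\,g_{N_{nx}}=\sum_{k=0}^\infty g_k\,p_{n,k}(x),\qquad p_{n,k}(x)=\frac{(nx)^k}{k!}e^{-nx}.
\]
The choice $g_k=f(k/n)$ gives the Sz\'asz-Mirakyan operator $S_nf$.

Our aim is to determine how fast sums of this form can converge to $f$ on an interval where $f$ is affine. The known rates come from the Chernoff bounds (see \cite{BLM})
\begin{equation}\label{chernoff}
P(N_{nx}\le na)\le e^{-nH(a,x)},\qquad P(N_{nx}\ge nb)\le e^{-nH(b,x)},\qquad 0\le a\le x\le b,\quad x>0,
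\end{equation}
where $H(t,x)=t\log(t/x)-t+x$ is the Poisson Kullback-Leibler divergence. Adell and C\'ardenas-Morales \cite{AC} sharpened (\ref{chernoff}) and deduced that if $f=\ell$ on $(a,b)$, then
\begin{equation}\label{source}
|S_nf(x)-f(x)|\le \|f-\ell\|\left(e^{-nH(a,x)}+e^{-nH(b,x)}\right),\qquad 1/n\le a<x<b,
\end{equation}
with explicit additional factors of order $n^{-1/2}$. The corresponding estimate for Bernstein polynomials, and the sharpness of its exponent for those polynomials, are due to Adell et al.\ \cite{ACL}. Abel et al.\ \cite[Theorem 17]{AAHR} proved exponential localization for a family of Durrmeyer modifications of $S_n$. Superpolynomial rates had been obtained for more general operators by L\'opez-Moreno and Latorre-Palacios \cite{LL}. In another direction, Han and Shiragur \cite{HS} gained a logarithmic factor for Lipschitz functions by gluing local approximants with controlled coefficients in the basis $p_{n,k}$.

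Is the exponent in (\ref{source}) a limitation of the basis, or only of the coefficients $f(k/n)$? We have not found this question in the literature. Some restriction on the coefficients is needed, since every polynomial has the form $M_ng$ for every $n$. We call $(F_n)$ a \emph{stable approximation} of $f:[0,\infty)\to\mathbb{R}$ if $F_n(x)\to f(x)$ for each $x>0$ and
\begin{equation}\label{stable}
F_n=M_ng^{(n)},\qquad |g^{(n)}_k|\le e^{\varepsilon_n(n+k)},\qquad\text{for some sequence }\varepsilon_n\to0 .
\end{equation}
For continuous $f$ of polynomial growth, this covers $S_nf$ and its Kantorovich, Durrmeyer and Phillips versions.

The answer is expressed in the variable $\sqrt x$. Let
\[
B(x,\delta)=\{t\ge0:|\sqrt t-\sqrt x|<\delta\},\qquad
[f]=\sup_{x\ge1}\ \inf_\ell\ \sup_{|\sqrt t-\sqrt x|\le1}|f(t)-\ell(t)|,
\]
and let $\mathcal F$ be the space of functions $f:[0,\infty)\to\mathbb{R}$ with $[f]<\infty$. Clearly, $[f]\le\|f-\ell\|$ for every $\ell$. We say that $L_nf=\sum_k\lambda_{n,k}(f)p_{n,k}$ is a \emph{correction} of $S_n$ if the $\lambda_{n,k}$ are linear functionals on $\mathcal F$ which depend only on the values $f(i/n)$, $i=0,1,\ldots$, and there are $\eta>0$ and $n_0$ such that
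\begin{equation}\label{correction}
\sup_k|\lambda_{n,k}(f)-f(k/n)|\le[f]\,e^{-\eta n},\qquad f\in\mathcal F,\quad n\ge n_0 .
\end{equation}
For $n\geq n_0$, a correction reproduces affine functions and has norm at most $1+e^{-\eta n}$ on bounded functions. It provides a stable approximation of every continuous $f\in\mathcal F$, because such functions grow polynomially (see Lemma \ref{blocks}).

Here are our two main results.

\begin{theorem}[Prescribed radius]\label{thm1}
Let $\delta>0$.

(a) For any $0<c<\pi^2\delta^2/2$, there are a correction $L_n$ of $S_n$ and an integer $n_0$ such that
\begin{equation}\label{main}
|L_nf(x)-f(x)|\le[f]\,e^{-cn},\qquad n\ge n_0,
\end{equation}
for all $f\in\mathcal F$ and all $x\ge0$ such that $f$ is affine on $B(x,\delta)$.

(b) Let $a>0$, $f(t)=(a-t)_+$ and $J=[(\sqrt a+\delta)^2,\infty)$. Any stable approximation of $f$ satisfies
\[
\liminf_{n\to\infty}\frac1n\log\|F_n-f\|_J\ge-\frac{\pi^2\delta^2}{2}.
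\]
\end{theorem}

The operators in part (a) depend on $\delta$ and $c$, but not on where $f$ is affine. To compare (\ref{main}) with (\ref{source}), note that the second derivative of $\rho\mapsto H(t,\rho^2)$ is $2+2t/\rho^2$. Hence,
\begin{equation}\label{hellinger}
H(t,x)\ge(\sqrt t-\sqrt x)^2,\qquad\text{and}\qquad H(t,x)\le2(\sqrt t-\sqrt x)^2\quad\text{if }t\le x .
\end{equation}
For the function in part (b), the exponent of $S_n$ on $J$ is thus at most $2\delta^2$, and it tends to $\delta^2$ as $a\to0$. No stable approximation with non-negative coefficients does better (Proposition \ref{positive}). In this example, the optimal exponent is therefore at least $\pi^2/4$ times that of the Poisson tail.

On a bounded interval, the optimal exponent also depends on the length. Sums over $m$ will always extend over the \emph{odd} positive integers. For $s>0$, set
\[
A(s)=\sum_m\frac1{\sinh^2ms},\qquad C(s)=\sum_m\frac{2ms\coth ms-1}{\sinh^2ms},\qquad D(s)=\sum_m\frac1{1+\cosh ms}.
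\]
For $\alpha,\delta>0$, define
\begin{equation}\label{gamma}
\gamma(\alpha,\delta)=\delta^2\,\frac{C(s)}{D(s)^2},\qquad\text{where $s$ is the unique solution of}\quad\frac{A(s)}{D(s)}=\frac\alpha\delta .
\end{equation}

\begin{theorem}[Prescribed interval]\label{thm2}
Let $0<a<a'<b'<b\le\infty$, $J=[a',b']$, and
\[
\alpha=\tfrac12\big(\sqrt{b'}-\sqrt{a'}\big),\qquad\delta=\min\big(\sqrt{a'}-\sqrt a,\ \sqrt b-\sqrt{b'}\big).
\]

(a) For any $0<c<\gamma(\alpha,\delta)$, there are a correction $L_n$ of $S_n$ and an integer $n_0$ such that (\ref{main}) holds for all $x\in J$ and all $f\in\mathcal F$ which are affine on $(a,b)$.

(b) If $f$ is affine on $(a,b)$ and on no larger open interval, then any stable approximation of $f$ satisfies
\[
\liminf_{n\to\infty}\frac1n\log\|F_n-f\|_J\ge-\gamma(\alpha,\delta).
\]
\end{theorem}

Part (b) applies to each individual function, and $F_n$ need not depend linearly on $f$. Both theorems are asymptotic, and we make no attempt to compute $\eta$ or $n_0$.

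The proofs, given in Section \ref{sec2}, rest on the explicit solution of an obstacle problem in the plane of $\sqrt x$. Potential theory is the standard tool for rates of this kind, as in the theory of weighted and fast decreasing polynomials \cite{IT,ST}. An obstacle problem with a slit also appears, in a different setting, in \cite{Salmon}. We pass from potentials to operators by H\"ormander's $\bar\partial$-method \cite{Hormander}. In Section \ref{sec3}, we show that $\gamma(\alpha,\delta)$ always exceeds the exponent in (\ref{source}), and we give some numerical values. In Section \ref{sec4}, we show that corrections keep the uniform error of $S_n$ for bounded continuous functions, and that the dependence on $\delta$ in Theorem \ref{thm1} cannot be removed.

\section{The proofs}
\label{sec2}

Put $Q(\zeta)=|\zeta|^2-\Re\zeta^2=2(\Im\zeta)^2$, $\zeta\in\mathbb{C}$. This function enters through the identity
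\begin{equation}\label{modulus}
|p_{n,k}(\zeta^2)|=e^{nQ(\zeta)}\,p_{n,k}(|\zeta|^2).
\end{equation}
From (\ref{chernoff}) and (\ref{hellinger}), we have
\begin{equation}\label{tail}
P\left(\big|\sqrt{N_{nx}/n}-\sqrt x\big|\ge r\right)\le2e^{-nr^2},\qquad x,r\ge0 .
\end{equation}
We use basic properties of subharmonic functions freely (see \cite{Ransford}). In particular, let $v$ be subharmonic near the disc $|\zeta-\rho|\le\sigma$, where $\rho\in\mathbb{R}$, and let $\nu\ge0$. If $v\le\mu$ on the real diameter and $v\le\mu+\nu$ on the disc, then the two-constants theorem on each half-disc gives
\begin{equation}\label{halfdisc}
v(\zeta)\le\mu+2\nu|\zeta-\rho|/\sigma,\qquad|\zeta-\rho|<\sigma .
\end{equation}
We also need H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander}: if $\phi$ is subharmonic on $\mathbb{C}$, $\tau\in\mathbb{C}$, and the right-hand side below is finite, then the equation $\bar\partial v=\psi$ has a solution such that
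\begin{equation}\label{horm}
\int_{\mathbb{C}}\frac{|v|^2e^{-\phi}}{(1+|\zeta-\tau|^2)^2}\le\int_{\mathbb{C}}|\psi|^2e^{-\phi}.
\end{equation}
Here the integrals are with respect to area. The solution minimizing the left-hand side depends linearly on $\psi$.

The first lemma justifies definition (\ref{gamma}) and shows that $\gamma$ is continuous.

\begin{lemma}\label{series}
The function $A/D$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$, and $C(s)/D(s)^2\to\pi^2/2$ as $s\to0$.
\end{lemma}
\textit{Proof}. As $s\to0$, both $s^2A(s)$ and $s^2C(s)$ tend to $\sum_mm^{-2}=\pi^2/8$, by dominated convergence, whereas $2sD(s)\to\int_0^\infty(1+\cosh y)^{-1}dy=1$. As $s\to\infty$, we have $A/D\sim2e^{-s}$.

Since $m\coth ms\ge\coth s$, we have $-A'/A\ge2\coth s$. Let $\kappa$ be a random variable with $P(\kappa=m)=2e^{-ms}\sinh s$ for odd $m$, and let $q=e^{-\kappa s}$. With $y=1/(2\cosh s)\le1/2$, we find
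\[
\mathbb{E}\kappa=\coth s,\qquad\mathbb{E}q=y,\qquad\mathbb{E}\kappa q=y\coth2s\ge\tfrac12\,y\coth s .
\]
Therefore, by Jensen's inequality,
\[
-\frac{D'}{D}=\frac{\mathbb{E}\,\kappa(1-q)(1+q)^{-3}}{\mathbb{E}\,(1+q)^{-2}}\le\Big(1-\frac y2\Big)(1+y)^2\coth s\le\frac{27}{16}\coth s<-\frac{A'}{A}.
\]
This proves the monotonicity. \hfill$\Box$

\medskip
Next, we solve the obstacle problem.

\begin{lemma}\label{obstacle}
Let $\alpha,\delta>0$ and $\gamma=\gamma(\alpha,\delta)$. There are a Jordan domain $\Omega$ with analytic boundary, satisfying
\[
(-\alpha-\delta,\alpha+\delta)\subset\Omega\subset\big\{|\zeta|<\alpha+\delta,\ |\Im\zeta|<\sqrt{\gamma/2}\big\},
\]
and an even, continuous, subharmonic function $u\ge-\gamma$ on $\mathbb{C}$, of class $C^1$ off $[-\alpha,\alpha]$, such that

(i) $u=-\gamma$ on $[-\alpha,\alpha]$, and $u$ is harmonic in $\Omega\setminus[-\alpha,\alpha]$;

(ii) $u<Q$ in $\Omega$, and $u=Q$ outside $\Omega$.
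\end{lemma}
\textit{Proof}. Let $s$ be as in (\ref{gamma}). As $Q$ is homogeneous of degree two, we may rescale so that $\alpha=A$, $\delta=D$ and $\gamma=C$, all evaluated at $s$. Note that $A+D=\sum_m\cosh ms/\sinh^2ms$. For $w=r+i\theta$ with $|r|<2s$, define
\[
Z(w)=\sum_m\frac{\cosh mw}{\sinh^2ms},\qquad V(w)=-\frac1{2\sinh w}+\sum_m(\coth ms-1)\sinh mw .
\]
Expanding $1/(2\sinh w)=\sum_me^{-mw}$, we get
\begin{equation}\label{V}
V(w)=\sum_m\frac{\sinh m(w-s)}{\sinh ms},\qquad0<r<2s .
\end{equation}
In particular, $Z(s+i\theta)=X(\theta)+iY(\theta)$ and $V(s+i\theta)=iY(\theta)$, where
\[
X(\theta)=\sum_m\frac{\cosh ms}{\sinh^2ms}\cos m\theta,\qquad Y(\theta)=\sum_m\frac{\sin m\theta}{\sinh ms}.
\]

\textit{Step 1: the domain}. If $|z|<1$ and $\Im z>0$, then both
\[
\sum_mz^m=\frac1{z^{-1}-z}\qquad\text{and}\qquad\sum_mmz^m=\frac12\left(\frac1{z+z^{-1}-2}+\frac1{z+z^{-1}+2}\right)
\]
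have positive imaginary part. Also, $1/\sinh y$, $1/\sinh^2y$ and $\cosh y/\sinh^2y$ are power series in $e^{-y}$ with non-negative coefficients and no constant term. Taking $z=e^{-js+i\theta}$, $j\geq 1$, and summing over $j$, we obtain
\[
Y(\theta)>0,\qquad X'(\theta)<0,\qquad\frac{d}{d\theta}Z(i\theta)<0,\qquad0<\theta<\pi .
\]
Moreover, $Z(r)=-Z(r+i\pi)$ increases from $A$ to $A+D$ on $[0,s]$. Thus $Z$ is injective on the boundary of the rectangle $0\le r\le s$, $0\le\theta\le\pi$. By the argument principle, it maps the interior conformally onto the region between the real axis and the arc $X+iY$.

Let $\Omega$ be the interior of the closed curve $X+iY$. This curve is regular, since $Y'(0)=-Y'(\pi)>0$, and symmetric in both axes. By reflection, $Z$ maps the cylinder $0<r<s$, $\theta\in\mathbb{R}/2\pi\mathbb{Z}$, conformally onto $\Omega\setminus[-A,A]$. From $|\cosh mw|\le\cosh mr$, we see that $\Omega\subset\{|\zeta|<A+D\}$.

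\textit{Step 2: the function}. The product $VZ'$ is holomorphic in $|r|<2s$, because $Z'$ vanishes on $i\pi\mathbb{Z}$. Put
\[
U(w)=-4\Re\int_s^wVZ'\,dw .
\]
On $r=0$, the product $VZ'$ is real, so $U$ is constant. On $r=s$, we have $dU=4Y\,dY$, so $U=2Y^2$. Hence $U$ is $2\pi i$-periodic, and its mean over $\theta$ is an affine function of $r$. By Parseval's identity, this mean equals $A$ at $r=s$. Its slope is the mean of $\partial_rU(s+i\theta)=-4YX'$, which is $2\sum_mm\cosh ms/\sinh^3ms$. Consequently, on $r=0$,
\[
U=A-2s\sum_m\frac{m\cosh ms}{\sinh^3ms}=-C .
\]
Define $u=U\circ Z^{-1}$ on $\Omega\setminus[-A,A]$, $u=-C$ on $[-A,A]$, and $u=Q$ outside $\Omega$. This function is continuous and satisfies (i). By the maximum principle, it is symmetric in both axes and $u\ge-C$. Writing $\zeta=\xi+iy$, we have
\begin{equation}\label{gradient}
u_\xi-iu_y=-4V\circ Z^{-1}\qquad\text{in }\Omega\setminus[-A,A].
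\end{equation}
On $\partial\Omega$, this gradient is $(0,4y)=\nabla Q$. So, off $[-A,A]$, the function $u$ is of class $C^1$, and its distributional Laplacian is $0$ in $\Omega$ and $4$ outside, with no mass on $\partial\Omega$. At the points of $[-A,A]$, the sub-mean inequality holds because $u$ attains its minimum there. Thus $u$ is subharmonic.

\textit{Step 3: the inequalities}. As $Z(r+i\pi/2)$ is purely imaginary, the rectangle $0<r<s$, $0<\theta<\pi/2$ corresponds to the part of $\Omega$ in the first quadrant. The harmonic function $\Re V$ vanishes on the sides $r=0$, $r=s$ and $\theta=\pi/2$, and it is negative on the side $\theta=0$, by (\ref{V}). At the corner $w=0$, its upper limit is at most $0$, since $V(w)=-1/(2w)+O(|w|)$. Therefore, $\Re V<0$ in the rectangle.

By (\ref{gradient}), $Q-u$ decreases strictly with $\xi$ in this part of $\Omega$, and also on $(A,A+D)$. Moving to the right until we meet $\partial\Omega$, and using the symmetry, we obtain $u<Q$ in $\Omega\setminus[-A,A]$. On $[-A,A]$, we have $u=-C<0=Q$. This proves (ii).

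Lastly, let $h=\sqrt{\gamma/2}$. The harmonic function $4hy-2h^2=Q-2(y-h)^2$ is at most $u$ on $\partial\Omega\cup[-A,A]$, and hence in $\Omega$. It equals $Q$ on the line $y=h$, so $\Omega$ does not meet this line. Being connected and symmetric, $\Omega$ lies in the strip $|y|<h$. \hfill$\Box$

\medskip
With the notation of Lemma \ref{obstacle}, the maximum principle shows that, for $v$ subharmonic on $\mathbb{C}$,
\begin{equation}\label{comparison}
v\le Q\ \text{ on }\partial\Omega\quad\text{and}\quad v\le-\gamma\ \text{ on }[-\alpha,\alpha]\qquad\Longrightarrow\qquad v\le u\ \text{ in }\Omega .
\end{equation}
Set $\gamma(\infty,\delta)=\pi^2\delta^2/2$. By Lemma \ref{series}, this is the limit of $\gamma(\alpha,\delta)$ as $\alpha\to\infty$.

\begin{lemma}\label{weights}
The function $\gamma(\alpha,\delta)$ is non-increasing in $\alpha$ and strictly increasing in $\delta$. Moreover, let $T\subset\mathbb{R}$ be a compact interval of length $2\alpha>0$, or a half-line $[\xi_0,\infty)$, in which case $\alpha=\infty$. Let $\Delta$ be the open disc with diameter $T+(-\delta,\delta)$, or the half-plane $\Re\zeta>\xi_0-\delta$, respectively. If $0<c\le\gamma(\alpha,\delta)$, then there is a subharmonic function $u_T$ on $\mathbb{C}$, even if $T=-T$, such that
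\[
-c\le u_T\le Q,\qquad u_T=-c\ \text{ on }T,\qquad u_T=Q\ \text{ outside }\Delta\cap\big\{|\Im\zeta|<\sqrt{c/2}\big\}.
\]
\end{lemma}
\textit{Proof}. Let $\alpha\le\alpha_1<\infty$ and $\delta_1<\delta$. Denote by $u$ and $u_1$ the functions of Lemma \ref{obstacle} for $(\alpha,\delta)$ and $(\alpha_1,\delta_1)$. If $\gamma(\alpha_1,\delta_1)\ge\gamma(\alpha,\delta)$, then (\ref{comparison}) applies to $v(\zeta)=u_1(\zeta+\alpha_1-\alpha)$, and gives the contradiction $0=v(\alpha+\delta_1)\le u(\alpha+\delta_1)<0$. Thus $\gamma(\alpha_1,\delta_1)<\gamma(\alpha,\delta)$. Together with continuity, this proves both monotonicity statements.

Suppose that $T$ is compact. Since $\gamma(\alpha,\delta_1)=\delta_1^2\gamma(\alpha/\delta_1,1)\to0$ as $\delta_1\to0$, we have $c=\gamma(\alpha,\delta_1)$ for some $\delta_1\le\delta$. We take for $u_T$ a real translate of the corresponding function in Lemma \ref{obstacle}.

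If $T=[\xi_0,\infty)$, then $c\le\gamma(j,\delta)$ for all $j\ge1$. The functions $u_{[\xi_0,\xi_0+2j]}$ just constructed decrease with $j$, by (\ref{comparison}), and their limit has the required properties. \hfill$\Box$

\medskip
The next lemma cancels a tail by means of exponentially small coefficients. Its uniformity in $\tau$ is essential for Theorem \ref{thm1}.

\begin{lemma}\label{cancel}
Let $0<\sigma\le1$, $0<c<c'$ and $h=\sqrt{c'/2}$. There are $\eta>0$ and $n_0$, depending only on $\sigma,c,c'$, with the following property. Let $n\ge n_0$ and $\tau>0$, and let $u\le Q$ be an even subharmonic function on $\mathbb{C}$ which equals $Q$ outside
\[
W_\tau=\big\{\zeta:\ |\Im\zeta|<h,\ \big||\zeta|-\tau\big|>3\sigma\big\}.
\]
Let $E$ be even and holomorphic on $\{||\zeta|-\tau|>2\sigma\}$, real on the real axis, and such that
\begin{equation}\label{Ebound}
|E(\zeta)|\le\Lambda\exp\big(nQ(\zeta)-n(|\zeta|-\tau)^2/8\big)
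\end{equation}
for some $\Lambda\ge0$. Then there is a real sequence $g$, depending linearly on $E$, such that
\begin{equation}\label{g1}
|g_k|\le\Lambda\exp\big(-\eta n-\eta n(\sqrt{k/n}-\tau)^2\big),\qquad k\geq 0,
\end{equation}
and, for every $\rho\ge0$ such that $u\le-c'$ on $[\rho-\sigma,\rho+\sigma]$,
\begin{equation}\label{g2}
|E(\rho)-M_ng(\rho^2)|\le\Lambda\exp\big(-cn-\eta n-\eta n(\rho-\tau)^2\big).
\end{equation}
\end{lemma}
\textit{Proof}. The construction will be linear, so we take $\Lambda=1$. The letter $K$ denotes constants depending only on $\sigma,c,c'$. Choose an even Lipschitz function $\chi:\mathbb{C}\to[0,1]$, with $|\nabla\chi|\le K$, which equals $1$ on $W_\tau$ and vanishes outside
\[
W'=\big\{|\Im\zeta|<h+\sigma,\ \big||\zeta|-\tau\big|>5\sigma/2\big\}.
\]
Let $d(\zeta)=\min(|\zeta-\tau|,|\zeta+\tau|)$. On $W'$, we have $d(\zeta)\le||\zeta|-\tau|+2(h+\sigma)$, and hence $1+d(\zeta)^2\le K(|\zeta|-\tau)^2$. We can therefore fix $\varepsilon\in(0,1/2)$, depending only on $\sigma,c,c'$, such that
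\begin{equation}\label{eps}
(1-2\varepsilon)(c'-\varepsilon)\ge c,\qquad\text{and}\qquad|E|\le e^{nQ-3\varepsilon n(1+d^2)}\quad\text{on }W'.
\end{equation}
Consider the subharmonic function
\begin{equation}\label{phi}
\phi=(1-2\varepsilon)u-2\varepsilon\Re\big((\zeta-\tau)^2\big)=Q-2\varepsilon|\zeta-\tau|^2-(1-2\varepsilon)(Q-u).
\end{equation}
Let $\psi=E\,\bar\partial\chi$ on the half-plane $\Re\zeta>0$, and $\psi=0$ elsewhere. Where $\psi\ne0$, we have $u=Q$ and $d=|\zeta-\tau|$. By (\ref{horm}) and (\ref{eps}), the minimal solution of $\bar\partial v=\psi$ satisfies
\begin{equation}\label{vglobal}
\int_{\mathbb{C}}\frac{|v|^2e^{-2n\phi}}{(1+|\zeta-\tau|^2)^2}\le Ke^{-6\varepsilon n}\int_{\mathbb{C}}e^{-2\varepsilon n|\zeta-\tau|^2}\le Ke^{-6\varepsilon n}.
\end{equation}
Put $v_*(\zeta)=v(\zeta)+v(-\zeta)$. As $E\,\bar\partial\chi$ is odd, we have $\bar\partial v_*=E\,\bar\partial\chi$. Hence $G=\chi E-v_*$ is an even entire function, and the expansion $e^{n\zeta^2}G(\zeta)=\sum_kg_k(n\zeta^2)^k/k!$ defines a sequence with $M_ng(\zeta^2)=G(\zeta)$. It suffices to prove (\ref{g1}) and (\ref{g2}) for this sequence, and then to take real parts.

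Let $\Delta_0$ be the disc with centre $\zeta_0$ and radius $n^{-1/2}$. Since $Q-|\zeta-\zeta_0|^2$ is harmonic, the sub-mean inequality gives
\begin{equation}\label{submean}
|\Phi(\zeta_0)|^2e^{-2nQ(\zeta_0)}\le Kn\int_{\Delta_0}|\Phi|^2e^{-2nQ}
\end{equation}
for any $\Phi$ holomorphic in $\Delta_0$. On $\Delta_0$, we have $3d^2\ge2d(\zeta_0)^2-6/n$. Also, $(1+y^2)^2\le e^{\varepsilon ny^2}$ for $n\ge2/\varepsilon$. Since $Q$, $u$ and $d$ are even, (\ref{phi}) and (\ref{vglobal}) yield
\begin{equation}\label{vlocal}
\int_{\Delta_0}|v_*|^2e^{-2nQ}\le K\exp\Big(-6\varepsilon n-2\varepsilon n\,d(\zeta_0)^2-2n(1-2\varepsilon)\inf_{\Delta_0}(Q-u)\Big).
\end{equation}
From (\ref{eps}), (\ref{submean}) and (\ref{vlocal}), we conclude that
\[
|G|e^{-nQ}\le K\sqrt n\,e^{-3\varepsilon n-\varepsilon nd^2}\qquad\text{on }\mathbb{C}.
\]
Let $k\ge1$ and $r=\sqrt{k/n}$. Observe that $d(re^{i\theta})\ge\max(|r-\tau|,r|\sin\theta|)$. By Cauchy's formula and the bound $k!\,e^kk^{-k}\le e\sqrt k$,
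\[
|g_k|\le\frac{k!\,e^k}{2\pi k^k}\int_0^{2\pi}\big(|G|e^{-nQ}\big)(re^{i\theta})\,d\theta
\le K\sqrt n\,e^{-3\varepsilon n-\varepsilon n(r-\tau)^2/2}\,\sqrt k\int_0^{2\pi}e^{-(\varepsilon k/2)\sin^2\theta}d\theta .
\]
The last integral is at most $K/\sqrt k$. Since also $g_0=G(0)$, we obtain (\ref{g1}) with $\eta=\varepsilon/2$, provided that $n_0$ is large.

Finally, let $\rho$ be as in (\ref{g2}), and take $\zeta_0=\rho$. Because $u\le Q\le2$ on the disc $|\zeta-\rho|\le\sigma$, inequality (\ref{halfdisc}) shows that $u\le-c'+\varepsilon$ on $\Delta_0$ if $n_0$ is large. Then $Q-u\ge c'-\varepsilon>0$ on $\Delta_0$. In particular, $\Delta_0\subset W_\tau$, and $v_*=E-G$ is holomorphic there. Now (\ref{eps}), (\ref{submean}) and (\ref{vlocal}) give
\[
|E(\rho)-G(\rho)|\le K\sqrt n\,e^{-cn-3\varepsilon n-\varepsilon n(\rho-\tau)^2},
\]
which implies (\ref{g2}). \hfill$\Box$

\medskip
To apply Lemma \ref{cancel}, we cut $f$ into pieces, each of which is affine on both sides of a short interval. Given $0<\sigma\le1$ and $n\ge\sigma^{-2}$, let
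\[
\sigma_n=\frac{\lfloor\sigma\sqrt n\rfloor}{\sqrt n}\in[\sigma/2,\sigma],\qquad\tau_j=j\sigma_n,\qquad t_j=\tau_j^2,\qquad j=0,1,\ldots
\]
Each $t_j$ is a multiple of $1/n$.

\begin{lemma}\label{blocks}
Any $f\in\mathcal F$ satisfies $f(t)=O((1+t)^{3/2})$. Let $\sigma,c,c'$ be as in Lemma \ref{cancel}. Suppose that, for each large $n$, we are given a set $\mathcal J$ of positive integers and, for each $j\in\mathcal J$, an even subharmonic function $u_j\le Q$ which equals $Q$ outside $W_{\tau_j}$. Then there are a correction $L_n$ and an integer $n_0$ such that (\ref{main}) holds whenever $f\in\mathcal F$ and $x=\rho^2$, $\rho\ge0$, satisfy the following condition:
\begin{equation}\label{condition}
\text{if $j\geq 1$ and $f$ is not affine on $[t_{j-1},t_{j+1}]$, then $j\in\mathcal J$ and $u_j\le-c'$ on $[\rho-\sigma,\rho+\sigma]$.}
\end{equation}
\end{lemma}
\textit{Proof}. Let $\ell_j$ interpolate $f$ at $t_j$ and $t_{j+1}$. For $j\ge1$, define
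\[
f_j=\begin{cases}0&\text{on }[0,t_{j-1}],\\ f-\ell_{j-1}&\text{on }[t_{j-1},t_j],\\ \ell_j-\ell_{j-1}&\text{on }[t_j,\infty),\end{cases}
\qquad\qquad\widetilde f_j=f_j-(\ell_j-\ell_{j-1}).
\]
Then $f=\ell_0+\sum_jf_j$, the sum being locally finite, and $f_j=\widetilde f_j=0$ if $f$ is affine on $[t_{j-1},t_{j+1}]$. By the definition of $[f]$, we have $|f-\ell_{j-1}|\le2[f]$ on $[t_{j-1},t_j]$. Since $t_{j+1}-t_j\ge t_j-t_{j-1}\ge\sigma_n\tau_j$, we also have
\[
|\ell_j(t)-\ell_{j-1}(t)|\le\frac{4[f]}{\sigma_n\tau_j}\,|t-t_j|,\qquad t\geq 0 .
\]
With $K$ as in the previous proof, it follows that
\begin{equation}\label{fj}
|f_j(t)|+|\widetilde f_j(t)|\le K[f]\big(1+(\sqrt t-\tau_j)^2\big),\qquad t\ge0 .
\end{equation}
In particular, $\sum_j|f_j(t)|\le K[f](1+t)^{3/2}$. This proves the growth estimate, and allows us to write
\begin{equation}\label{sum}
S_nf-f=\sum_{j\ge1}(S_nf_j-f_j).
\end{equation}

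Let $E_j(\zeta)=S_nf_j(\zeta^2)$ if $|\zeta|<\tau_j-2\sigma$, and $E_j(\zeta)=S_n\widetilde f_j(\zeta^2)$ if $|\zeta|>\tau_j+2\sigma$. For real $\zeta$, both expressions equal $(S_nf_j-f_j)(\zeta^2)$. To check (\ref{Ebound}), put
\[
r=\big||\zeta|-\tau_j\big|>2\sigma,\qquad R=\Big|\sqrt{N_{n|\zeta|^2}/n}-|\zeta|\Big| .
\]
The function $f_j$ or $\widetilde f_j$ which defines $E_j(\zeta)$ vanishes at $N_{n|\zeta|^2}/n$ unless $R\ge r-\sigma\ge r/2$. In that event, it is bounded by $K[f](1+9R^2)$, according to (\ref{fj}). By (\ref{modulus}), (\ref{tail}) and the Cauchy-Schwarz inequality,
\[
|E_j(\zeta)|e^{-nQ(\zeta)}\le K[f]\,\big(\mathbb{E}(1+9R^2)^2\big)^{1/2}\,P(R\ge r/2)^{1/2}\le K[f]\,e^{-nr^2/8}.
\]

For $j\in\mathcal J$, let $g^{j}$ be the sequence that Lemma \ref{cancel} associates with $\tau_j$, $u_j$ and $E_j$. Define
\[
\lambda_{n,k}(f)=f(k/n)-\sum_{j\in\mathcal J}g^{j}_k .
\]
These functionals are linear and involve only the values $f(i/n)$. Since $\sum_je^{-\eta n(y-\tau_j)^2}\le K$ for all real $y$, estimate (\ref{g1}) gives (\ref{correction}) for large $n$, with $\eta/2$ in place of $\eta$.

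Assume (\ref{condition}). The indices $j$ such that $f$ is affine on $[t_{j-1},t_{j+1}]$ contribute neither to (\ref{sum}) nor to $\lambda_{n,k}(f)$. Summing (\ref{g2}) over the remaining indices, we get
\[
|L_nf(x)-f(x)|\le\sum_j|E_j(\rho)-M_ng^{j}(\rho^2)|\le K[f]\,e^{-cn-\eta n}.
\]
This is (\ref{main}) for $n$ large. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm1}}

(a) Choose $c'>c$ and $0<\sigma<\min(1,\delta/5)$ such that $c'\le\pi^2(\delta-5\sigma)^2/2$. Let $\mathcal J$ consist of all positive integers. For each $j$, apply Lemma \ref{weights}, with $c'$ and $\delta-5\sigma$ in place of $c$ and $\delta$, to
\[
T=[\tau_j+\delta-2\sigma,\infty)\qquad\text{and}\qquad T_0=\{\xi\in\mathbb{R}:|\xi|\le\tau_j-\delta+2\sigma\}.
\]
If $\tau_j\le\delta-2\sigma$, we omit $T_0$ and set $u_{T_0}=Q$. Define
\[
u_j(\zeta)=u_T(\zeta)+u_T(-\zeta)+u_{T_0}(\zeta)-2Q(\zeta).
\]
The first three terms differ from $Q$ only within the strip $|\Im\zeta|<\sqrt{c'/2}$ and, respectively, within the sets
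\[
\{\Re\zeta>\tau_j+3\sigma\},\qquad\{\Re\zeta<-\tau_j-3\sigma\},\qquad\{|\zeta|<\tau_j-3\sigma\}.
\]
These sets have disjoint closures, so $u_j$ coincides locally with one of the three terms. Hence $u_j$ is even and subharmonic, $u_j\le Q$, and $u_j=Q$ outside $W_{\tau_j}$.

Let $f$ be affine on $B(\rho^2,\delta)$, but not on $[t_{j-1},t_{j+1}]$. Then $|\rho-\tau_j|\ge\delta-\sigma$. Therefore, $[\rho-\sigma,\rho+\sigma]$ lies in $T$ or in $T_0$, and $u_j=-c'$ on it. So (\ref{condition}) holds, and Lemma \ref{blocks} gives the result.

(b) We prove a more general statement, which will serve for Theorem \ref{thm2} as well. Let $(F_n)$ be a stable approximation of an arbitrary function $f$. Suppose that $f=\ell$ on $J'=[(\mu-\alpha)^2,(\mu+\alpha)^2]$, where $0<\alpha<\mu$, and that $f(t)\ne\ell(t)$ for some $t>0$. We claim that
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1n\log\|F_n-f\|_{J'}\ge-\gamma\big(\alpha,|\sqrt t-\mu|-\alpha\big).
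\end{equation}
Subtracting $\ell=S_n\ell$ preserves stability, so we may assume that $\ell=0$. If (\ref{lower}) fails, then there is $\delta_1>|\sqrt t-\mu|-\alpha$ such that $\|F_n\|_{J'}\le e^{-n\gamma(\alpha,\delta_1)}$ for infinitely many $n$. Let $\Omega$ and $u$ be given by Lemma \ref{obstacle} for $(\alpha,\delta_1)$. By (\ref{stable}),
\begin{equation}\label{growth}
\frac1n\log|F_n(z)|\le\varepsilon_n+e^{\varepsilon_n}|z|-\Re z,\qquad z\in\mathbb{C}.
\end{equation}
Since $Q$ is invariant under real translations, the subharmonic functions $v_n(\zeta)=n^{-1}\log|F_n((\zeta+\mu)^2)|$ satisfy $v_n\le Q+o(1)$ uniformly on $\partial\Omega$. The point $\sqrt t-\mu$ belongs to $\Omega$. By (\ref{comparison}), for the above values of $n$,
\[
\frac1n\log|F_n(t)|\le u(\sqrt t-\mu)+o(1),\qquad\text{where }u(\sqrt t-\mu)<0 .
\]
This contradicts $F_n(t)\to f(t)\ne0$, and proves (\ref{lower}).

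For $f(t)=(a-t)_+$, take $\mu=\sqrt a+\delta+\alpha$, so that $J'\subset J$. Let $t\uparrow a$ in (\ref{lower}), and then let $\alpha\to\infty$. The conclusion follows from Lemma \ref{series}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}

(a) By continuity, there are $c'>c$ and $0<\sigma<\min(1,\delta/5)$ such that $c'\le\gamma(\alpha+\sigma,\delta-5\sigma)$. Apply Lemma \ref{weights} to $T=[\sqrt{a'}-\sigma,\sqrt{b'}+\sigma]$, with $c'$ and $\delta-5\sigma$ in place of $c$ and $\delta$. The diameter of the disc $\Delta$ lies in $(\sqrt a+4\sigma,\sqrt b-4\sigma)$. Take
\[
\mathcal J=\{j\geq 1:\ \tau_j\le\sqrt a+\sigma\ \text{ or }\ \tau_j\ge\sqrt b-\sigma\},\qquad u_j(\zeta)=u_T(\zeta)+u_T(-\zeta)-Q(\zeta).
\]
The discs $\Delta$ and $-\Delta$ have disjoint closures, and $||\zeta|-\tau_j|>3\sigma$ on them for every $j\in\mathcal J$. Thus Lemma \ref{blocks} applies. If $j\notin\mathcal J$, then $[t_{j-1},t_{j+1}]\subset(a,b)$. If $x=\rho^2\in J$, then $[\rho-\sigma,\rho+\sigma]\subset T$. Hence (\ref{condition}) holds for every $f$ which is affine on $(a,b)$.

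(b) Let $f=\ell$ on $(a,b)$. By maximality, there are points $t\le a$, arbitrarily close to $a$, with $f(t)\ne\ell(t)$. The same is true on the right of $b$, if $b<\infty$. It remains to apply (\ref{lower}) with $J'=J$ and to use the continuity of $\gamma$. \hfill$\Box$

\section{Comparison with the Poisson tails}
\label{sec3}

For non-negative coefficients, the exponent in (\ref{source}) cannot be improved. This is the classical change of measure argument of large deviations and hypothesis testing (cf.\ Chernoff \cite{Chernoff}), which we include for completeness.

\begin{proposition}\label{positive}
Let $(F_n)$ be a stable approximation of $f$ with non-negative coefficients. If $t,x>0$ and $f(t)>0$, then $\liminf_nn^{-1}\log F_n(x)\ge-H(t,x)$.
\end{proposition}
\textit{Proof}. Fix $\varepsilon>0$. By (\ref{chernoff}), (\ref{stable}) and the Cauchy-Schwarz inequality, the terms of $F_n(t)$ with $|k-nt|>\varepsilon n$ add up to $o(1)$. For the other terms, we use the identity $p_{n,k}(x)=p_{n,k}(t)(x/t)^{k-nt}e^{-nH(t,x)}$. This gives
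\[
F_n(x)\ge(f(t)-o(1))\,e^{-nH(t,x)-\varepsilon n|\log(x/t)|},
\]
and $\varepsilon$ is arbitrary. \hfill$\Box$

\medskip
In the setting of Theorem \ref{thm2}, the exponent provided by (\ref{source}) on $J$ is
\[
H_0=\min\big(H(a,a'),H(b,b')\big),\qquad\text{with }H(\infty,b')=\infty .
\]
For $f(t)=(a-t)_++(t-b)_+$, Proposition \ref{positive} shows that no stable approximation with non-negative coefficients has a larger exponent. Signed coefficients always do better.

\begin{proposition}\label{strict}
In the setting of Theorem \ref{thm2}, we have $\gamma(\alpha,\delta)>H_0$. If $\delta=\sqrt{a'}-\sqrt a$, then $\gamma(\alpha,\delta)\ge\pi^2H_0/4$.
\end{proposition}
\textit{Proof}. If $\delta=\sqrt{a'}-\sqrt a$, then $H_0\le2\delta^2$ by (\ref{hellinger}), while $\gamma(\alpha,\delta)\ge\pi^2\delta^2/2$ by Lemma \ref{weights}.

Let $\delta=\sqrt b-\sqrt{b'}$. As $\alpha<\sqrt{b'}$, it is enough to show that $\gamma(\sqrt{b'},\delta)>H(b,b')$. Suppose the contrary, and let $\Omega$ and $u$ correspond to $(\sqrt{b'},\delta)$. Then (\ref{comparison}) applies to
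\[
v(\zeta)=Q(\zeta)-H(b,|\zeta|^2)=b+b\log(|\zeta|^2/b)-\Re\zeta^2 .
\]
So $u-v$ is non-negative and harmonic in $\Omega\setminus[-\sqrt{b'},\sqrt{b'}]$. It is unbounded near $0$, and therefore positive. But it vanishes together with its gradient at $\sqrt b\in\partial\Omega$, in contradiction with Hopf's boundary point lemma. \hfill$\Box$

\medskip
The series in (\ref{gamma}) converge geometrically. Table \ref{table1} lists some rounded values, which indicate that $\gamma(\alpha,\delta)/\delta^2$ is already close to $\pi^2/2$ when $\alpha$ is comparable to $\delta$.

\begin{table}[h!]
\centering
\begin{tabular}{lcccccc}
\toprule
$s$ & $4$ & $3$ & $2$ & $1.733$ & $1$ & $\to0$\\
\midrule
$\alpha/\delta$ & $0.038$ & $0.110$ & $0.354$ & $0.500$ & $1.471$ & $\infty$\\
$\gamma(\alpha,\delta)/\delta^2$ & $7.53$ & $6.11$ & $5.18$ & $5.06$ & $4.94$ & $4.93$\\
\bottomrule
\end{tabular}
\caption{The optimal exponent in Theorem \ref{thm2}.}
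\label{table1}
\end{table}

For instance, let $(a,b)=(1,16)$ and $J=[4,9]$, so that $\alpha=1/2$ and $\delta=1$. The Poisson tails give $H_0=3-\log4\approx1.61$, whereas the optimal exponent is $\gamma(1/2,1)\approx5.06$.

\section{The corrected operators}
\label{sec4}

The gain in the local rate has a negligible effect on the uniform error. Let $\omega_2^\varphi$ be the second Ditzian-Totik modulus of smoothness with weight $\varphi(x)=\sqrt x$. We use two known facts, valid for bounded continuous $f$ and for $n$ larger than an absolute constant. First, there is a function $f_*$, with $f_*'$ locally absolutely continuous on $(0,\infty)$, such that
\begin{equation}\label{DT}
\|f-f_*\|+n^{-1}\|\varphi^2f_*''\|\le K\omega_2^\varphi(f;n^{-1/2})
\end{equation}
(see \cite[Theorem 2.1.1]{DT}). Second, Totik's strong converse inequality (see \cite{Totik} and \cite[Section 4]{AC}) states that
\begin{equation}\label{totik}
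\omega_2^\varphi(f;n^{-1/2})\le K\|S_nf-f\| .
\end{equation}
In (\ref{DT}), (\ref{totik}) and the next corollary, $K$ denotes absolute constants.

\begin{corollary}
Let $L_n$ be a correction of $S_n$, with $\eta$ as in (\ref{correction}). For all large $n$ and all bounded continuous $f$,
\[
\|L_nf-S_nf\|\le Kne^{-\eta n}\,\|S_nf-f\| .
\]
In particular, $\|L_nf-f\|=(1+o(1))\|S_nf-f\|$, uniformly in $f$.
\end{corollary}
\textit{Proof}. Let $x\ge1$, $t>0$ and $|\sqrt t-\sqrt x|\le1$. By Taylor's formula,
\[
|f_*(t)-f_*(x)-f_*'(x)(t-x)|\le\|\varphi^2f_*''\|\,H(t,x)\le\|\varphi^2f_*''\|\,\frac{(t-x)^2}{x}\le9\|\varphi^2f_*''\| .
\]
Hence $[f]\le\|f-f_*\|+9\|\varphi^2f_*''\|\le Kn\|S_nf-f\|$, by (\ref{DT}) and (\ref{totik}). Now apply (\ref{correction}). \hfill$\Box$

\medskip
We close by showing that the radius in Theorem \ref{thm1} has to be fixed in advance. The argument is of the same kind as the proof of Hardy's uncertainty principle \cite{Hardy}.

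\begin{proposition}
Let $a>0$, let $(F_n)$ be a stable approximation of $f(t)=(a-t)_+$, and let $J_\delta=[(\sqrt a+\delta)^2,\infty)$. If
\[
\limsup_{n\to\infty}\frac1n\log\|F_n-f\|_{J_\delta}\le-\kappa\delta^2\qquad\text{for every }\delta>0,
\]
then $\kappa\le2$.
\end{proposition}
\textit{Proof}. Let $v$ be the upper semicontinuous regularization of $\limsup_nn^{-1}\log|F_n(z)|$. By (\ref{growth}), $v$ is subharmonic and $v(z)\le|z|-\Re z$. Also, $v(a/2)\ge0$. The hypothesis and (\ref{halfdisc}) imply that $v(x)\le-\kappa(\sqrt x-\sqrt a)^2$ for $x>a$.

Suppose that $2<\kappa'<\kappa$, and let $w(z)=v(z)+\kappa'\Re z$. For some positive constants $K$ and $\varepsilon$, we have $w(z)\le K|z|$ on $\mathbb{C}$ and $w(x)\le K-\varepsilon|x|$ on $\mathbb{R}$. By the Phragm\'en-Lindel\"of principle in the first two quadrants, $w-K\Im z$ is bounded above in the upper half-plane. It is therefore majorized there by the Poisson integral of $K-\varepsilon|x|$, which is $-\infty$. Thus $v\equiv-\infty$, contradicting $v(a/2)\ge0$. \hfill$\Box$

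\end{document}
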